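# Degenerate Stochastic Delay Modified Equation: Dissipation for Every Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic variance reduced gradient (SVRG) algorithm is modelled by a degenerate stochastic delay modified equation (SDME). We ask whether this equation dissipates the objective whatever its delay. For convex $M$-smooth components and step size $\eta\le 6/(7M)$, we prove that it does, by comparing each epoch with an exact proximal step. The constants do not depend on the delay, the dimension, the number of components or the condition number. For long delays the exact step size threshold is $1/M$, while adaptively chosen delays can cause divergence strictly below $1/M$. The proof differentiates the diffusion with respect to its speed. It also gives a last-iterate bound without logarithmic factors for the modified equation of stochastic gradient descent.

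## 1. Introduction

The SVRG algorithm of Johnson and Zhang [7] corrects the gradients of stochastic gradient descent (SGD) by means of a snapshot, which is renewed once per epoch. In continuous time, SGD is described by a stochastic modified equation (SME) [9], and the snapshot turns this equation into a delay equation [4, 12]. Zhang, Tian and Ding [18] recently proved that the resulting degenerate SDME is an order 1 weak approximation of SVRG on bounded time intervals. Both [4] and [18] explain variance reduction by a dissipative effect of the delay, but neither states an inequality expressing this effect for the SDME. A long delay also keeps an outdated snapshot, and hence a large noise, in force. This leads to the following question.

*Is there a step size, depending only on the smoothness constant, for which the SDME is dissipative for every delay?*

Let the components be $M$-smooth and their mean $\mu$-strongly convex. Orvieto and Lucchi [12, Theorem 4] prove linear convergence of the delay equation, but they restart it at a random earlier point after each epoch. Their contraction factor is below one only if $\eta<\mu/(4M^2)$ and the delay exceeds $1/\mu$. The uniform-in-time estimates of [4] also require $\eta=O(\mu/M^2)$. These two works allow nonconvex components. With convex components, the SVRG analyses in [7, 14] reach $\eta\asymp1/M$ by randomizing or averaging the snapshot, whereas the analysis of the last-iterate snapshot in [17] needs $\eta=O(\mu/M^2)$.

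The obstacle is that convexity naturally controls time averages, while the next snapshot is the *endpoint* of the epoch. Passing from averages to endpoints usually costs at least a logarithm of the horizon [2, 6, 15]. For smooth convex SGD with any constant step size below $2/M$, Schliserman and Koren [13] reduced the loss to $\log^3T$ and asked whether logarithms are necessary. Convex continuous-time bounds likewise concern averages [10], or lose a factor that grows with time [5, 12]. Any such loss would force the step size to shrink as the delay grows.

We answer the question affirmatively. If the components are convex and $\rho=\frac76\eta M\le1$, then an epoch of any length $t$, started at $y$, satisfies
$$
\mathbb E F(Y_t)\le \rho F(y)+(1-\rho)\min_{x}\Big\{F(x)+\frac{1-\rho}{4t}|x-y|^2\Big\}.
$$
For $\rho<1$ this gives linear convergence under strong convexity, an $O(1/t)$ rate without it, and a bound on the total noise produced over infinite time. The order $1/M$ is optimal, and $6/7$ cannot be replaced by $1$.

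The argument has two ingredients. First, we run the inner diffusion at speed $1+\varepsilon$ with the same Brownian motion and differentiate in $\varepsilon$. This bounds the endpoint value of $\mathbb EF$ by its time average, with no logarithm. Second, we add this derivative to the displacement from a point between $y$ and $x$. In the square of the sum, the time averages cancel.

Coupling diffusions at different speeds is due to earlier work on Wasserstein contraction; see Kuwada [8]. Deriving time regularity from scaling and contraction goes back to Bénilan and Crandall [3]. The closest argument in optimization is that of [13], which compares SGD with a copy from which a block of updates has been deleted. The cost of that deletion is linear in the time shift, while the cost of a change of speed is quadratic. Our bound on the variance by a Bregman divergence, and the use of a reference point pulled towards the snapshot, follow Allen-Zhu [1].

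All our results concern the continuous-time equations. The proof uses Brownian scaling, and we make no corresponding claim for the discrete algorithms.

### 1.1. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $\langle\cdot,\cdot\rangle$ for either inner product. The transpose of $A$ is $A^*$, and $\nabla_v$ is the derivative in the direction $v$. A function is $M$-smooth if its gradient is $M$-Lipschitz. The Bregman divergence of $F$ is
$$D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle .$$
When $F$ has a minimizer, we denote one by $z^*$ and put $F^*=F(z^*)$. Throughout,
$$\theta=\eta M,\qquad \rho=\tfrac76\theta,\qquad \tau=m\eta .$$

## 2. The Mathematical Framework and Main Results

### 2.1. Stochastic Variance Reduced Gradient Algorithms

We assume throughout that $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ are **convex and $M$-smooth**, and we set $F=\frac1n\sum_i f_i$. With step size $\eta>0$ and epoch length $m$, SVRG reads
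$$
z_{k+1}=z_k-\eta\big[\nabla f_{\gamma_k}(z_k)-\nabla f_{\gamma_k}(z_{sm})+\nabla F(z_{sm})\big],\qquad sm\le k<(s+1)m,
$$
where the $\gamma_k$ are independent and uniform on $\{1,\dots,n\}$.

Let $G(x)$ be the $d\times n$ matrix with columns $n^{-1/2}(\nabla f_i(x)-\nabla F(x))$. At the point $x$, with snapshot $y$, the bracket above has mean $\nabla F(x)$ and covariance
$$\sigma(x,y)=(G(x)-G(y))(G(x)-G(y))^* .$$
The map $G$ is $M$-Lipschitz. A convex $M$-smooth function $f$ satisfies
$$|\nabla f(x)-\nabla f(y)|^2\le2M\big[f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big];$$
see [11, Theorem 2.1.5]. Averaging over $i$ gives
$$
\operatorname{tr}\sigma(x,y)=\|G(x)-G(y)\|^2\le 2M\min\{D(x,y),D(y,x)\}.\tag{2.1}
$$
If the $f_i$ are twice continuously differentiable, letting $y\to x$ yields
$$
\|\nabla_vG(x)\|^2\le M\langle\nabla^2F(x)v,v\rangle .\tag{2.2}
$$

### 2.2. Degenerate Stochastic Delay Modified Equations

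The SDME of [18] is
$$
dY_t=-\nabla F(Y_t)\,dt+\big(\eta\,\sigma(Y_t,\tilde Y_s)\big)^{1/2}dW_t,\qquad s\tau\le t\le(s+1)\tau,\tag{2.3}
$$
where $\tilde Y_s=Y_{s\tau}$ and $Y_0=y$. We call $\tau$ the delay.

We may replace the noise term by $\sqrt\eta\,(G(Y_t)-G(\tilde Y_s))\,dB_t$, where $B$ is an $n$-dimensional Brownian motion. On each epoch the new equation has Lipschitz coefficients and the same generator as (2.3). Hence (2.3) has a weak solution that is unique in law, with finite moments of all orders, and $(\tilde Y_s)$ is a Markov chain. No regularity of $\sigma^{1/2}$ is needed.

With the same convention, the SME of SGD is
$$
dX_t=-\nabla F(X_t)\,dt+\sqrt\eta\,G(X_t)\,dB_t,\qquad X_0=y.\tag{2.4}
$$

### 2.3. Main Results

**Theorem 2.1.** *Let $\eta M\le6/7$. For every delay $\tau$, every $t\in(0,\tau]$ and all $x,y\in\mathbb R^d$,*
$$
\mathbb EF(Y_t)\le\rho F(y)+(1-\rho)F(x)+\frac{(1-\rho)^2}{4t}|x-y|^2,\tag{2.5}
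$$
$$
\mathbb EF(Y_t)+\frac{3(1-\rho)}{8Mt}\int_0^t\mathbb E\operatorname{tr}\sigma(Y_r,y)\,dr\le F(y).\tag{2.6}
$$

Inequality (2.6) is the dissipation we asked for: the noise of an epoch is bounded by the decrease of the objective in that same epoch.

**Corollary 2.2.** *Let $\eta M<6/7$, let $F$ have a minimizer, and put $\Delta_s=\mathbb EF(\tilde Y_s)-F^*$. The following hold for every delay.*

*(i) If $F$ is $\mu$-strongly convex, then*
$$\Delta_s\le\Big(1-\frac{2\mu\tau(1-\rho)}{2\mu\tau+1-\rho}\Big)^s\Delta_0 .$$

*(ii) If $\dot x_t=-\nabla F(x_t)$ and $x_0=y$, then*
$$\sup_{t\ge0}\mathbb E|Y_t-x_t|^2\le\eta\int_0^\infty\mathbb E\operatorname{tr}\sigma(Y_t,\tilde Y_{\lfloor t/\tau\rfloor})\,dt\le\frac{8\eta M}{3(1-\rho)}\,\tau\Delta_0 .$$

*(iii) For $s\ge1$,*
$$\Delta_s\le\frac{|y-z^*|^2}{s\tau}+\frac{3\Delta_0}{(1-\rho)s}.$$

**Remark.** Take $\eta=3/(7M)$ and put $\kappa=M/\mu$. Then (i) reduces the error by a factor $\epsilon$ within $\lceil(2+\frac{7\kappa}{6m})\log\frac1\epsilon\rceil$ epochs, for every $m$. The factor in (i) decreases with $\tau$. So (i) remains true if the length of each epoch is chosen at its start, as any function of the past with values at least $m$.

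The next theorem describes larger step sizes.

**Theorem 2.3.** *(a) Let $F$ be $\mu$-strongly convex, $\eta M\le1$ and $\mu\tau\ge1$. Then*
$$\Delta_s\le\big(\eta M+15e^{-\mu\tau/2}\big)^s\Delta_0 .$$
*In particular, every $\eta<1/M$ gives linear convergence once $\mu\tau>2\log\frac{15}{1-\eta M}$.*

*(b) For every value $\eta M>1$ there is a strongly convex quadratic problem in $\mathbb R$ such that $\Delta_s\to\infty$ for all large $m$ and all $y\ne z^*$.*

*(c) There are a strongly convex quadratic problem in $\mathbb R^2$, a step size $\eta<1/M$ and integers $m_1,m_2$ with the following property. For a suitable rule that chooses the length of each epoch from $\{m_1,m_2\}$ at its start, $\Delta_{2s}\to\infty$ for all $y\neq z^*$.*

Thus the threshold for long delays is exactly $1/M$. The threshold for stability under all adaptive choices of the delays is strictly smaller, and lies in $[\frac6{7M},\frac1M)$.

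The method also applies when there is no snapshot.

**Theorem 2.4.** *Let $\eta M<2$, let $F$ have a minimizer, and put $\sigma_*^2=\frac1n\sum_i|\nabla f_i(z^*)|^2$. For every $t>0$, the solution of (2.4) satisfies*
$$
\mathbb EF(X_t)-F^*\le\frac{2|y-z^*|^2}{(2-\eta M)^2\,t}+\frac{14\,\eta\sigma_*^2}{(2-\eta M)^3}.
$$

With $t=\eta T$, this is the diffusion counterpart of [13, Theorem 1], without the factor $\log^3(eT)$. So the question of [13], when asked for the SME, has the answer that no logarithm is needed, in any dimension.

## 3. The Proofs of the Convergence Results

We first study one epoch, which is a time-homogeneous diffusion, and deduce Theorem 2.1. We then iterate along the chain of snapshots. Parts (b) and (c) of Theorem 2.3 are proved in Section 4.

### 3.1. Internal Markov Model Estimates

For a constant matrix $G_0$, put $\Gamma=G-G_0$ and consider, for all $t\geq0$,
$$
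dX_t=-\nabla F(X_t)\,dt+\sqrt\eta\,\Gamma(X_t)\,dB_t,\qquad X_0=y.\tag{3.1}
$$
The choice $G_0=G(y)$ gives the first epoch of the SDME, and $G_0=0$ gives (2.4). Write
$$
\Gamma_t=\Gamma(X_t),\qquad \phi(t)=\mathbb EF(X_t),\qquad N(t)=\mathbb E\|\Gamma_t\|^2,\qquad R_z(t)=\tfrac12\mathbb E|X_t-z|^2 .
$$

Call the problem *regular* if each $f_i$ is $C^\infty$ and all its derivatives of order at least two are bounded. For a regular problem, fix $t_0\in(0,\infty]$, put $\chi_t=\mathbf 1_{\{t\le t_0\}}$, and define $v$ by $v_0=0$ and
$$
dv_t=-\big[\nabla^2F(X_t)v_t+\chi_t\nabla F(X_t)\big]dt+\sqrt\eta\,\big[w_t+\tfrac12\chi_t\Gamma_t\big]dB_t,\qquad w_t=\nabla_{v_t}G(X_t).\tag{3.2}
$$
This is the derivative of $X$ with respect to its speed on $[0,t_0]$. Put $V(t)=\frac12\mathbb E|v_t|^2$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Let the problem be regular, and let $h\in C^2(\mathbb R^d)$ have derivatives of polynomial growth. Then $t\mapsto\mathbb Eh(X_t)$ is $C^1$, and*
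$$\mathbb E\langle\nabla h(X_t),v_t\rangle=(t\wedge t_0)\,\frac{d}{dt}\mathbb Eh(X_t).$$

The next two lemmas are proved in Appendix B.

**Lemma 3.2.** *Every problem is a limit of regular problems with convex $M$-smooth components, in the following sense. The objectives converge uniformly and retain any strong convexity constant of $F$. For both choices of $G_0$, the functions $\phi$ and $N$ converge locally uniformly.*

**Lemma 3.3.** *Let $G_0=G(y)$, $a\in[0,1]$ and $x\in\mathbb R^d$. Put $z=ay+(1-a)x$ and $\psi=\phi-aF(y)-(1-a)F(x)$. Then*
$$R_z'(t)\le-\psi(t)-\frac{a-\theta}{2M}N(t).$$

We shall also use an elementary inequality. For $\theta<2$, $b\in\mathbb R$ and matrices $w,\Gamma$,
$$
\frac\theta2\Big\|w+\frac\Gamma2\Big\|^2-\|w\|^2-b\big(\|\Gamma\|^2+\langle\Gamma,w\rangle\big)\le\frac{\theta-2b(4-\theta-b)}{4(2-\theta)}\|\Gamma\|^2 .\tag{3.3}
$$
Indeed, the left side equals
$$\big(\tfrac\theta8-b\big)\|\Gamma\|^2+\big(\tfrac\theta2-b\big)\langle\Gamma,w\rangle-\big(1-\tfrac\theta2\big)\|w\|^2,$$
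which is largest at $w=\frac{\theta/2-b}{2-\theta}\Gamma$.

The first proposition compares the endpoint with the time average.

**Proposition 3.4.** *Let $\theta<2$. For a regular problem and $t\le t_0$,*
$$
V(t)+t\phi(t)\le\int_0^t\phi\,dr+\frac1M\int_0^t\mathbb E\Big[\frac\theta2\Big\|w_r+\frac{\Gamma_r}2\Big\|^2-\|w_r\|^2\Big]dr,\tag{3.4}
$$
*and consequently*
$$
V(t)+t\phi(t)\le\int_0^t\phi\,dr+\frac{\eta}{4(2-\theta)}\int_0^tN\,dr .\tag{3.5}
$$
*With $V(t)$ omitted, (3.5) holds for all $t\geq0$ without regularity.*

*Proof.* For $t<t_0$, Itô's formula and (3.2) give
$$
V'(t)=-\mathbb E\langle\nabla F(X_t),v_t\rangle-\mathbb E\langle\nabla^2F(X_t)v_t,v_t\rangle+\frac\eta2\,\mathbb E\Big\|w_t+\frac{\Gamma_t}2\Big\|^2 .
$$
By Lemma 3.1, the first term on the right is $-t\phi'(t)$. By (2.2), the second is at most $-M^{-1}\mathbb E\|w_t\|^2$. Integrating, and using $\int_0^tr\phi'(r)\,dr=t\phi(t)-\int_0^t\phi\,dr$, proves (3.4). Then (3.3) with $b=0$ gives (3.5). The last assertion follows by taking $t_0=\infty$ and applying Lemma 3.2. ∎

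The second proposition removes the time average.

**Proposition 3.5.** *Let $G_0=G(y)$ and $\theta<2$. For all $a\in[0,1]$, $x\in\mathbb R^d$ and $t>0$,*
$$
\phi(t)+\frac{c(a)}{Mt}\int_0^tN\,dr\le aF(y)+(1-a)F(x)+\frac{(1-a)^2}{4t}|x-y|^2,
$$
*where*
$$c(a)=\frac{2(a-\theta)(4-a)-\theta}{8(2-\theta)}.$$

*Proof.* By Lemma 3.2 we may assume that the problem is regular. Take $t_0=\infty$, let $z$ and $\psi$ be as in Lemma 3.3, and put $b=a-\theta$. Lemma 3.1 with $h=\frac12|\cdot-z|^2$ shows that
$$
0\le\tfrac12\mathbb E|v_t+X_t-z|^2=V(t)+tR_z'(t)+R_z(t).\tag{3.6}
$$
We estimate the three terms in turn.

Since $\psi-\phi$ is constant, (3.4) gives
$$
V(t)\le-t\psi(t)+\int_0^t\psi\,dr+\frac1M\int_0^t\mathbb E\Big[\frac\theta2\Big\|w_r+\frac{\Gamma_r}2\Big\|^2-\|w_r\|^2\Big]dr .
$$

Lemma 3.1 with $h=\|\Gamma\|^2$ gives $rN'(r)=2\mathbb E\langle\Gamma_r,w_r\rangle$. As $tN(t)=\int_0^t(N+rN')\,dr$, Lemma 3.3 yields
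$$
tR_z'(t)\le-t\psi(t)-\frac b{2M}\int_0^t\mathbb E\big[\|\Gamma_r\|^2+2\langle\Gamma_r,w_r\rangle\big]dr .
$$

Integrating Lemma 3.3 gives
$$
R_z(t)\le\frac{(1-a)^2}2|x-y|^2-\int_0^t\psi\,dr-\frac b{2M}\int_0^t\mathbb E\|\Gamma_r\|^2dr .
$$

When these bounds are added, the integrals of $\psi$ cancel, and the remaining integrand is $M^{-1}$ times the expectation of the left side of (3.3). Since $4-\theta-b=4-a$, (3.6) becomes
$$
0\le-2t\psi(t)+\frac{(1-a)^2}{2}|x-y|^2-\frac{2c(a)}M\int_0^tN\,dr .
$$
Divide by $2t$. ∎

### 3.2. Proof of Theorem 2.1

For $G_0=G(y)$ and $t\le\tau$ we have $\phi(t)=\mathbb EF(Y_t)$ and $N(t)=\mathbb E\operatorname{tr}\sigma(Y_t,y)$. The choice $a=\rho$ in Proposition 3.5 proves (2.5), because
$$c(\rho)=\frac{\theta(1-\rho)}{24(2-\theta)}\ge0 .$$
The choice $a=1$ proves (2.6), because
$$c(1)=\frac{6-7\theta}{8(2-\theta)}\ge\frac{3(1-\rho)}8 .$$
This completes the proof. ∎

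### 3.3. External Markov Model Estimates

*Proof of Corollary 2.2.* By the Markov property, Theorem 2.1 applies to every epoch, conditionally on its snapshot. In particular, $\Delta_s$ is nonincreasing.

(i) Let $\lambda=2\mu\tau/(2\mu\tau+1-\rho)$ and $x=y+\lambda(z^*-y)$. Strong convexity gives
$$F(x)-F^*\le(1-\lambda)\Delta_0-\tfrac\mu2\lambda(1-\lambda)|y-z^*|^2.$$
Insert this in (2.5) with $t=\tau$. The terms containing $|y-z^*|^2$ cancel, so $\Delta_1\le(1-(1-\rho)\lambda)\Delta_0$. Now iterate.

(ii) By (2.6), the contribution of epoch $s$ to the middle expression is at most
$$\frac{8\theta\tau}{3(1-\rho)}(\Delta_s-\Delta_{s+1}).$$
Summing over $s$ proves the second inequality. Itô's formula and the monotonicity of $\nabla F$ give
$$\frac d{dt}\mathbb E|Y_t-x_t|^2\le\eta\,\mathbb E\operatorname{tr}\sigma(Y_t,\tilde Y_{\lfloor t/\tau\rfloor}),$$
which proves the first.

(iii) Put $C=|y-z^*|^2/\tau+3\Delta_0/(1-\rho)$, which we may assume positive. The argument of (ii), applied to the constant trajectory $z^*$, shows that $\mathbb E|\tilde Y_s-z^*|^2\le\tau C$. Let $\alpha=2\Delta_s/C$, so that $\alpha\le1-\rho$. Apply (2.5) to epoch $s$ with $x=\tilde Y_s+\frac\alpha{1-\rho}(z^*-\tilde Y_s)$. By convexity,
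$$\Delta_{s+1}\le(1-\alpha)\Delta_s+\frac{\alpha^2C}4=\Delta_s-\frac{\Delta_s^2}C .$$
Hence $1/\Delta_{s+1}\ge1/\Delta_s+1/C$ as long as $\Delta_{s+1}>0$, and therefore $\Delta_s\le C/s$. ∎

*Proof of Theorem 2.3(a).* It suffices to treat one epoch of a regular problem, with $z^*=0$, $F^*=0$ and $\Delta=F(y)>0$. Put $\ell^2=2\Delta/\mu$, so that $|y|\le\ell$. Lemma 3.3 with $a=\theta$ and $x=0$ gives, for $R=R_{\theta y}$,
$$
\phi(t)\le\theta\Delta-R'(t).\tag{3.7}
$$

We first bound $R$. We have $R(0)\le\ell^2/2$. Whenever $R(t)\ge2\ell^2$, the triangle inequality in $L^2$ gives $\mathbb E|X_t|^2\ge\ell^2$. Then $\phi(t)\ge\Delta$, and so $R'(t)\le0$. Thus $R(t)\le2\ell^2=4\Delta/\mu$ for all $t$.

Next take $t_0=1/\mu$. Integrating (3.7) gives $\int_0^{t_0}\phi\,dr\le2\Delta/\mu$. By (2.1),
$$N(t)\le2\mathbb E\|G(X_t)-G(0)\|^2+2\|G(y)-G(0)\|^2\le4M(\phi(t)+\Delta).$$
Hence (3.5) gives
$$V(t_0)\le2\int_0^{t_0}\phi\,dr+t_0\Delta\le\frac{5\Delta}\mu .$$
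For $t>t_0$, Itô's formula and (2.2) give
$$V'(t)\le-\Big(1-\frac\theta2\Big)\mathbb E\langle\nabla^2F(X_t)v_t,v_t\rangle\le-\mu V(t).$$

By Lemma 3.1 and the Cauchy–Schwarz inequality, for $\tau\ge t_0$,
$$
|R'(\tau)|=\mu\,\big|\mathbb E\langle X_\tau-\theta y,v_\tau\rangle\big|\le2\mu\sqrt{R(\tau)V(\tau)}\le2\sqrt{20e}\;e^{-\mu\tau/2}\Delta .
$$
Since $2\sqrt{20e}<15$, the claim follows from (3.7). ∎

### 3.4. Proof of Theorem 2.4

Take $G_0=0$, assume $F^*=0$, and put $\beta=1-\theta/2$ and $g(t)=\mathbb E\|G(X_t)-G(z^*)\|^2$. Note that $\|G(z^*)\|^2=\sigma_*^2$. By (2.1),
$$g(t)\le2M\phi(t),\qquad g(t)\le2M\,\mathbb ED(z^*,X_t).$$
Young's inequality gives $N\le(1+\beta/2)g+(3/\beta)\sigma_*^2$, and we have $\theta(1+\beta/2)\le2-\beta$. Therefore
$$
R_{z^*}'=-\phi-\mathbb ED(z^*,X_t)+\frac\eta2N\le-\phi+\frac{1-\beta}{2M}g+\frac{3\eta\sigma_*^2}{2\beta}\le-\beta\phi+\frac{3\eta\sigma_*^2}{2\beta}.
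$$
Integrating,
$$\int_0^t\phi\,dr\le\frac{|y-z^*|^2}{2\beta}+\frac{3\eta t\sigma_*^2}{2\beta^2}.$$
We also have $N\le4M\phi+2\sigma_*^2$. Since $1+\theta/(2\beta)=1/\beta$, Proposition 3.4 yields
$$
t\phi(t)\le\frac1\beta\int_0^t\phi\,dr+\frac{\eta t\sigma_*^2}{4\beta}\le\frac{|y-z^*|^2}{2\beta^2}+\frac{7\eta t\sigma_*^2}{4\beta^3}.
$$
This is the assertion. ∎

## 4. Quadratic Examples

The two examples below prove parts (b) and (c) of Theorem 2.3. In both, $M=1$ and $z^*=0$, and we use the rescaled time $u=t/n$.

### 4.1. One-dimensional Quadratic Optimization Problem

Let $\eta>1$, $f_1(x)=x^2/2$ and $f_i=0$ for $i\ge2$. Choose $n$ so that $\theta'=\eta(1-1/n)>1$. In the first epoch,
$$dY_u=-Y_u\,du+\sqrt{\theta'}\,(Y_u-y)\,dB_u .$$
Thus $\mathbb EY_u=e^{-u}y$ and $\mathbb EY_u^2=k(u)y^2$, where
$$k'=-(2-\theta')k+\theta'(1-2e^{-u}),\qquad k(0)=1 .$$
As $u\to\infty$, $k(u)$ tends to $\theta'/(2-\theta')>1$ if $\theta'<2$, and to $\infty$ otherwise. Since $\Delta_s=k(\tau/n)^s\Delta_0$, part (b) follows. ∎

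### 4.2. Two-dimensional Quadratic Optimization Problem

Let $\Pi_1=\Pi_2=\Pi_3$ be the orthogonal projection onto the line through $(1,0)$. Let $\Pi_4=\dots=\Pi_7$ be the orthogonal projection onto the line through $(1,1)$. Put $f_i(x)=\frac12\langle x,\Pi_ix\rangle$ for $i\le7$ and $f_i=0$ for $7<i\le n$. Then $F=Q/n$, where
$$
Q(x)=\tfrac12\langle x,Hx\rangle,\qquad H=\sum_{i\le7}\Pi_i=\begin{pmatrix}5&2\\2&2\end{pmatrix}.
$$
The eigenvalues of $H$ are $6$ and $1$. Let $J$ be the orthogonal projection onto the eigenvector $(1,-2)$, which belongs to the eigenvalue $1$.

Take $\eta=n/(n+1)<1$. An epoch with $m=(n+1)u$ then has rescaled length $u$. Within the first epoch, $Z=Y-y$ has the law of the solution of
$$
dZ=-H(Z+y)\,du+\sqrt\eta\,\Big[\sum_{i\le7}\Big(\Pi_i-\frac Hn\Big)Z\,dB^i+\frac{\sqrt{n-7}}nHZ\,dB^0\Big],\qquad Z_0=0.\tag{4.1}
$$
As $n\to\infty$, the coefficients converge to those of
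$$
dZ=-H(Z+y)\,du+\sum_{i\le7}\Pi_iZ\,dB^i .\tag{4.2}
$$
Write $\mathcal K_uh(y)=\mathbb Eh(y+Z_u)$ for (4.2), and define $\mathcal K^n_u$ in the same way for (4.1).

**Step 1. The objective can increase over an epoch.** For (4.2) we have $\mathbb EZ_u=(e^{-uH}-I)y$. The matrix $U=\mathbb EZZ^*$ satisfies
$$
U'=-\mathcal AU-Hy(\mathbb EZ)^*-(\mathbb EZ)(Hy)^*,\qquad \mathcal AU=HU+UH-\sum_{i\le7}\Pi_iU\Pi_i .\tag{4.3}
$$
Taking traces gives
$$\mathcal K_uQ(y)-Q(y)=-\tfrac12\operatorname{tr}U'(u).$$
The operator $\mathcal A$ is self-adjoint on symmetric matrices, and
$$
\mathcal A\begin{pmatrix}a&b\\b&c\end{pmatrix}=\begin{pmatrix}6a+2b-c&a+5b+c\\a+5b+c&-a+2b+3c\end{pmatrix}.
$$
The quadratic form of $\mathcal A-1$ is $5a^2+8b^2+2c^2+4ab-2ac+4bc$. Its leading principal minors are $5$, $36$ and $36$, so the spectrum of $\mathcal A$ lies in $(1,\infty)$. Direct substitution shows that
$$S:=(\mathcal A-1)^{-1}I=\frac16\begin{pmatrix}4&-3\\-3&8\end{pmatrix}.$$
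Differentiating (4.3) and using $U'(0)=0$, we obtain
$$
U'(u)=\int_0^ue^{-(u-r)\mathcal A}\big[Hy(He^{-rH}y)^*+(He^{-rH}y)(Hy)^*\big]dr .
$$
Since $e^rHe^{-rH}\to J$ as $r\to\infty$, it follows that
$$
\lim_{u\to\infty}e^u\big(\mathcal K_uQ-Q\big)(y)=-\langle Hy,SJy\rangle=-\tfrac15(y_1-2y_2)(2y_1-3y_2).\tag{4.4}
$$
At $y=(5,3)$ this limit equals $1/5$. We may therefore fix an integer $u_1$ such that $g=(\mathcal K_{u_1}Q-Q)^+$ is not identically zero. By (4.4), the quadratic forms $\mathcal K_uQ$ also converge to $Q$ as $u\to\infty$.

**Step 2. The increase can be repeated.** We use the following lemma, proved in Appendix B.

**Lemma 4.1.** *There is $c_0>0$ such that $\mathcal K_ug\ge c_0Q$ for all large $u$.*

Put $\epsilon=\min\{c_0/4,1/2\}$. Fix an integer $u_2$ such that $\mathcal K_{u_2}g\ge c_0Q$ and $\mathcal K_{u_2}Q\ge(1-\epsilon)Q$. Then
$$\max\{\mathcal K_{u_1}Q,\mathcal K_{u_2}Q\}\ge(1-\epsilon)Q+g,$$
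and hence
$$
\mathcal K_{u_2}\max\{\mathcal K_{u_1}Q,\mathcal K_{u_2}Q\}\ge\big((1-\epsilon)^2+c_0\big)Q\ge(1+c_0/2)Q .
$$

The solution of (4.1) at a fixed time is a random matrix applied to $y$. By Gronwall's inequality, this matrix converges in $L^2$ to the corresponding matrix for (4.2). Both sides of the last display are homogeneous of degree two, so for large $n$,
$$
\mathcal K^n_{u_2}\max\{\mathcal K^n_{u_1}Q,\mathcal K^n_{u_2}Q\}\ge(1+c_0/4)Q .
$$

Fix such an $n$ and put $m_j=(n+1)u_j$. Use the length $m_2$ in epochs $0,2,4,\dots$. In each odd epoch, use whichever length attains the maximum above at the current snapshot. Then $\Delta_{2s}\ge(1+c_0/4)^s\Delta_0$, which proves part (c). ∎

## 5. Conclusions

For convex components and $\eta M<6/7$, the SDME dissipates the objective for every delay, without averaging or restarts. Each epoch pays for its own noise, and the total noise over infinite time is at most a constant times $\eta M\tau(F(y)-F^*)$. Differentiation in the speed is what makes these bounds uniform in the delay. The same device removes the logarithms from the last-iterate bound for the SME of SGD.

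Two questions remain open here. We have not found the exact threshold for adaptive delays within $[\frac6{7M},\frac1M)$. We also do not know whether a constant delay can cause divergence when $6/7\le\eta M<1$. By Theorem 2.3(a), such a delay would have to satisfy $\mu\tau\le2\log\frac{15}{1-\eta M}$.

## Appendix A. Proof of Lemma 3.1

For $|\varepsilon|\le1/2$, let $X^\varepsilon$ solve
$$
dX_t^\varepsilon=-(1+\varepsilon\chi_t)\nabla F(X^\varepsilon_t)\,dt+\sqrt{\eta(1+\varepsilon\chi_t)}\;\Gamma(X_t^\varepsilon)\,dB_t,\qquad X^\varepsilon_0=y .
$$
The coefficients of (3.1) do not depend on time. A deterministic time change and uniqueness in law therefore give
$$
\mathbb Eh(X_t^\varepsilon)=\mathbb Eh\big(X_{t+\varepsilon(t\wedge t_0)}\big).\tag{A.1}
$$

Fix $p\ge2$ and a bounded time interval. The Burkholder–Davis–Gundy and Gronwall inequalities show that $X^\varepsilon_t$ and $v_t$ are bounded in $L^p$, and that $X_t^\varepsilon-X_t=O(\varepsilon)$ in $L^p$.

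The maps $\nabla F$ and $\Gamma$ have bounded first and second derivatives. By Taylor's formula, $X^\varepsilon-X-\varepsilon v$ solves the homogeneous part of (3.2), with additional drift and diffusion terms bounded by
$$C\big(|X^\varepsilon-X|^2+|\varepsilon|\,|X^\varepsilon-X|+\varepsilon^2(1+|X^\varepsilon|)\big).$$
These terms are $O(\varepsilon^2)$ in every $L^p$. The same two inequalities then give $X_t^\varepsilon-X_t-\varepsilon v_t=O(\varepsilon^2)$ in every $L^p$.

It follows that the left side of (A.1) has derivative $\mathbb E\langle\nabla h(X_t),v_t\rangle$ at $\varepsilon=0$. By Itô's formula, $t\mapsto\mathbb Eh(X_t)$ is $C^1$. So the right side of (A.1) has derivative $(t\wedge t_0)\frac d{dt}\mathbb Eh(X_t)$. ∎

## Appendix B. Proof of Lemmas in Sections 3 and 4

*Proof of Lemma 3.2.* Let $f_i^\delta$ be the convolution of $f_i$ with an even smooth probability density supported in the ball of radius $\delta$. Convolution preserves convexity, $M$-smoothness and strong convexity. The new problem is regular, because $\nabla^2f_i\in L^\infty$. Moreover,
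$$0\le f_i^\delta-f_i\le M\delta^2/2,\qquad|\nabla f_i^\delta-\nabla f_i|\le M\delta .$$
The coefficients of (3.1) are thus uniformly Lipschitz and converge uniformly. By Gronwall's inequality, the solutions converge in $L^2$, locally uniformly in time. The functions $F$ and $\|\Gamma\|^2$ have local Lipschitz constants of linear growth, so $\phi$ and $N$ converge as well. ∎

*Proof of Lemma 3.3.* By Itô's formula,
$$R_z'(t)=-\mathbb E\langle\nabla F(X_t),X_t-z\rangle+\frac\theta{2M}N(t).$$
Convexity gives $\langle\nabla F(X_t),X_t-x\rangle\ge F(X_t)-F(x)$. By (2.1),
$$
\langle\nabla F(X_t),X_t-y\rangle=F(X_t)-F(y)+D(y,X_t)\ge F(X_t)-F(y)+\frac{\|\Gamma_t\|^2}{2M}.
$$
Add these two inequalities with weights $1-a$ and $a$, and take expectations. ∎

*Proof of Lemma 4.1.* By homogeneity we may assume that $Q(y)=1$. Let $Z^{x,y}$ solve (4.2) with $Z_0=x-y$, and put $h(x,y)=\mathbb Eg(y+Z_1^{x,y})$. The solution is linear in $(x,y)$, so $h$ is continuous.

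We claim that $h>0$. We use the Stroock–Varadhan support theorem [16], localized to bounded sets. It says that every uniform neighbourhood of a controlled trajectory
$$\dot Z=-\tfrac32HZ-Hy+\sum_{i\le7}k_i(u)\Pi_iZ,\qquad Z_0=x-y,$$
with piecewise constant controls $k_i$, has positive probability.

Since $Hy\ne0$, the uncontrolled trajectory is nonzero at some times $r<1$ arbitrarily close to $1$. The matrices
$$\Pi_1,\qquad \Pi_4,\qquad [\Pi_1,\Pi_4],\qquad [\Pi_1,[\Pi_1,\Pi_4]]$$
span all $2\times2$ matrices. Hence finite products of the matrices $e^{k\Pi_1}$ and $e^{k\Pi_4}$, $k\in\mathbb R$, form the group of matrices with positive determinant. This group acts transitively on $\mathbb R^2\setminus\{0\}$.

Large controls, applied during a short interval after $r$, therefore bring the trajectory arbitrarily near any prescribed nonzero point. If $r$ is close to $1$, the trajectory is still near that point at time $1$. So $Z_1^{x,y}$ has full support, and $h>0$.

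For all large $u$ we have $\mathcal K_{u-1}Q\le2Q$. By Markov's inequality, $Q(y+Z_{u-1})\le4$ with probability at least $1/2$. The Markov property now gives
$$
\mathcal K_ug(y)=\mathbb Eh(y+Z_{u-1},y)\ge\tfrac12\min\{h(x,y'):Q(x)\le4,\ Q(y')=1\}>0 .
$$
The right side depends on neither $u$ nor $y$, and we take it as $c_0$. ∎

## References

[1] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, *J. Mach. Learn. Res.* 18 (2018).

[2] A. Attia, M. Schliserman, U. Sherman and T. Koren, Fast last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2507.11274.

[3] P. Bénilan and M. G. Crandall, Regularizing effects of homogeneous evolution equations, in *Contributions to Analysis and Geometry*, Johns Hopkins Univ. Press, 1981.

[4] P. Chen, J. Lu and L. Xu, Approximation to stochastic variance reduced gradient Langevin dynamics by stochastic delay differential equations, arXiv:2106.04357.

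[5] X. Fontaine, V. De Bortoli and A. Durmus, Convergence rates and approximation results for SGD and its continuous-time counterpart, arXiv:2004.04193.

[6] G. Garrigos, D. Cortild, L. Ketels and J. Peypouquet, Last-iterate complexity of SGD for convex and smooth stochastic problems, arXiv:2507.14122.

[7] R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, *NeurIPS*, 2013.

[8] K. Kuwada, Space-time Wasserstein controls and Bakry–Ledoux type gradient estimates, arXiv:1308.5471.

[9] Q. Li, C. Tai and W. E, Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations, *J. Mach. Learn. Res.* 20 (2019).

[10] R. Maulen-Soto, J. Fadili and H. Attouch, An SDE perspective on stochastic convex optimization, arXiv:2207.02750.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

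[12] A. Orvieto and A. Lucchi, Continuous-time models for stochastic optimization algorithms, arXiv:1810.02565.

[13] M. Schliserman and T. Koren, Near-optimal last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2610.25469.

[14] O. Sebbouh, N. Gazagnadou, S. Jelassi, F. Bach and R. M. Gower, Towards closing the gap between the theory and practice of SVRG, arXiv:1908.02725.

[15] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *ICML*, 2013.

[16] D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. III, 1972.

[17] C. Tan, S. Ma, Y.-H. Dai and Y. Qian, Barzilai–Borwein step size for stochastic gradient descent, *NeurIPS*, 2016.

[18] T. Zhang, L. Tian and Y. Ding, Degenerate stochastic delay modified equation: approximation of stochastic variance reduced gradient, arXiv:2606.22044.
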